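# Smoothed Analysis of Outer Approximation for Convex MINLPs with Low Dimensional Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Outer approximation usually solves a convex Mixed Integer NonLinear Program (MINLP) in few iterations, although Fletcher and Leyffer (1994) show that it can visit every integer assignment. A smoothed analysis is given for bounded problems in which each nonlinear term has a bounded gradient and depends on at most $r$ linear forms in the variables. The linear constraints and the finite set of assignments are arbitrary and are not perturbed.

Suppose that the nonlinear terms occur in a convex composite objective, that the costs receive Gaussian noise of relative size $\sigma$, and that linearizations are also taken at the master solution, as is automatic for pure integer problems. For fixed $r$, the expected number of iterations to exact termination is then $O(\sigma^{-r/2})$ per nonlinear term, times a *logarithm* of the number and range of the variables and of $1/\sigma$. For a single term this is optimal among all methods that evaluate the term and its derivatives.

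With nonlinear constraints whose right hand sides are also perturbed, a polynomial bound holds with high probability for fixed $r$. By contrast, two familiar variants remain exponential under small perturbations even when $r=1$. These are the use of a single Benders cut, and the use of only those constraints that are strongly active in the subproblem.

**Key words:** Mixed integer nonlinear programming, outer approximation, smoothed analysis, exact penalty functions.

## 1 Introduction

Large MINLP models are usually assembled from small nonlinear pieces. A cost curve or a yield relation involves only a few quantities, and the pieces are joined by linear balances and logical conditions. The outer approximation method of Duran and Grossmann [8] replaces each piece by tangent planes. It alternates between the resulting MILP master program and an NLP subproblem in which the integer variables are fixed.

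Fletcher and Leyffer [10] extend the method to general convex problems and ask whether its good practical behaviour is guaranteed. They answer with an example on which every assignment is visited. The purpose of this paper is to show that, for a natural version of the method and for models built from small pieces, very long runs do not survive a small random change in the data.

Two classes of problem in the variables $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ are considered:

$$\mathrm P\left\{\begin{array}{ll}\min\limits_z & c^Tz+g_0(z)\\ \text{subject to}& g_i(z)\le b_i,\ \ i=1,\dots,m\\ & z\in Z\end{array}\right.\qquad\quad \mathrm P_{ns}\left\{\begin{array}{ll}\min\limits_z & \Psi(z)=c^Tz+h(g(z))\\ \text{subject to}& z\in Z.\end{array}\right.$$

Here $g=(g_0,\dots,g_m)$ and $Z=\{(x,y)\in X: y\in Y\}$. The following assumptions are made.

**A1** $X$ is a polytope and $Y$ is a finite set whose points are at least $d$ apart. The set $Z$ is nonempty and has diameter at most $D$.

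**A2** Each function has the form $g_i(z)=\phi_i(A_iz)+a_i^Tz$, where $A_i$ has $r$ orthonormal rows. The function $\phi_i$ is convex and continuously differentiable on $\mathbb R^r$, and $\|\nabla\phi_i\|\le G$ on $A_iZ$.

**A3** $h$ is convex and monotone, and $|h(v)-h(v')|\le\rho\|v-v'\|_\infty$.

**A4** $c$ is obtained from an arbitrary vector $\bar c$ by adding independent $N(0,\sigma^2)$ variables to its components. In P, the vector $b$ is obtained independently from $\bar b$ in the same way.

The main restriction is that $r$ should be small. Separable convex objectives, and convex quadratics written as sums of squares, have $r=1$. Assumption **A3** covers sums ($\rho=m+1$), maxima ($\rho=1$) and exact penalty functions. Assumption **A4** follows the smoothed model of Spielman and Teng [19], except that $X$ and $Y$ are left untouched. As in [10], the term integer variable includes discrete variables with non-integer values.

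Earlier theory is mostly concerned with the worst case. The termination proofs in [8] and [10] give the bound $|Y|$, and Baes et al. [2] point out the lack of an iteration analysis. Hijazi et al. [12] give a zero-one example that needs $2^p$ iterations. Lower bounds exponential in $p$ are also known for all first order methods (see Basu et al. [3]). Splitting a function into small pieces cures the example of [12], and Lubin et al. [15] develop this into a general technique. It does not cure the worst case, as an example with $r=1$ in Section 5 shows.

Covering arguments bound the number of cuts needed for accuracy $\epsilon$ by a power of $1/\epsilon$ (e.g. Lan [14]). Uniform approximation of a convex function of $r$ variables can require of the order of $\epsilon^{-r/2}$ planes [7]. Exact termination calls for an $\epsilon$ below the gap between the two best assignments. The isolation lemma [16], and its smoothed versions due to Beier and Vöcking [4] and Röglin and Vöcking [17], make this gap inversely polynomial in the number and the *range* of the integer variables. Combining these tools can therefore only give a bound that is polynomial in the range. No earlier smoothed analysis of outer approximation is known to the author.

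The main result reduces the dependence on the range to a logarithm. Define

$$B(\rho)=3+(m+1)\,C^r\Big(1+\frac{\rho G}{\sigma\sqrt r}\Big)^{r/2}\log_2(2+2\kappa),\qquad \kappa=\frac{2\rho G\,p\,D^2}{\sigma d^2},\tag{1}$$

where $C$ is an absolute constant. It is shown that outer approximation, with linearizations taken at both the subproblem and master solutions, solves $\mathrm P_{ns}$ exactly in at most $B(\rho)$ iterations on average. For a given relative perturbation $\sigma/(\rho G)$ and a given $m$, the size of the problem enters only through the logarithm. Only iterations are counted, and nothing is claimed about the cost of solving a master program.

The paper is arranged as follows. Section 2 is self-contained and proves the geometric estimate on which the analysis rests. Section 3 describes the algorithm and proves the bound (1). It also gives weaker bounds for methods that linearize only at subproblem solutions. Section 4 treats P by showing that a moderate penalty parameter is exact with high probability. Section 5 shows that (1) is sharp for a single nonlinear term, even for methods that use curvature information. It also shows that two variants discussed in [10] remain exponential.

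Superscripts $j$ and $k$ count iterations, $\|\cdot\|$ is the Euclidean norm and $a^+=\max(a,0)$. The volume of $K\subset\mathbb R^r$ is $|K|$, its polar is $K^\circ$, and $\omega$ is the volume of the unit ball. Ties may be broken by any measurable rule.

## 2 Nearly optimal points under random costs

A cutting plane method makes slow progress when it meets many nearly optimal points, each of which is badly described by the tangent planes at its predecessors. In this section it is shown that a random linear term leaves few such points, however the feasible set is shaped.

Three results on a convex body $K\subset\mathbb R^r$ are used (see [18], and [5] for the third).

* *Blaschke–Santaló:* some interior point $s_0$ satisfies $|K|\,|(K-s_0)^\circ|\le\omega^2$.
* *Rogers–Shephard:* $|K-K|\le4^r|K|$.
* *Bourgain–Milman:* if $K=-K$ then $|K|\,|K^\circ|\ge c_0^r\omega^2$, where $c_0>0$ is absolute.

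The first two lemmas adapt the Macbeath region technique of Ewald, Larman and Rogers [9]. They also use the pairing of a cap with a polar cap of reciprocal volume, an idea found in Arya et al. [1]. For a convex function $F$ on $\mathbb R^r$ let

$$\partial_\delta F(u)=\{s: F(w)\ge F(u)+s^T(w-u)-\delta\ \ \forall w\}$$

be its $\delta$-subdifferential.

**Lemma 1** *If $F$ is convex and $\Lambda$-Lipschitz on $\mathbb R^r$ and $\delta>0$, then*

$$\int_{\mathbb R^r}|\partial_\delta F(u)|^2\,du\le(8\delta\Lambda)^r\omega^3 .$$

**Proof:**
Let $Q(s)=\{u:s\in\partial_\delta F(u)\}$, which is empty if $\|s\|>\Lambda$. Fix $u$ such that $E=\partial_\delta F(u)$ has positive volume, and let $s_0$ be the point given by the Blaschke–Santaló inequality for $E$.

If $u'\in Q(s)$ and $s'\in E$, adding the two defining inequalities gives $(s'-s)^T(u'-u)\le2\delta$. Hence $Q(s)-u\subset2\delta(E-s)^\circ$. For $s\in\frac12(E+s_0)$, convexity gives $E-s\supset\frac12(E-s_0)$, and so

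$$|Q(s)|\le(4\delta)^r\,|(E-s_0)^\circ|\le(4\delta)^r\omega^2/|E| .$$

These $s$ form a subset of $E$ of volume $2^{-r}|E|$. Therefore

$$|\partial_\delta F(u)|^2\le(8\delta)^r\omega^2\int_{\partial_\delta F(u)}\frac{ds}{|Q(s)|},$$

which also holds trivially when the volume is zero. Now integrate over $u$ and exchange the order of integration. The inner integral $\int_{Q(s)}du/|Q(s)|$ is at most 1, being 0 if $|Q(s)|$ is 0 or $\infty$. Since $s$ ranges over a ball of volume $\omega\Lambda^r$, the lemma follows.
□

Now let $V$ be any lower semicontinuous function on a compact set $U\subset\mathbb R^r$. Neither $V$ nor $U$ need be convex. Let $\phi$ be convex and $L$-Lipschitz on $\mathbb R^r$, and let $\delta>0$. For $\xi\in\mathbb R^r$, let $N(\xi)$ be the greatest length of a sequence $u^1,u^2,\ldots\in U$, with subgradients $s^j$ of $\phi$ at $u^j$, such that

$$V(u^k)-\xi^Tu^k\le\min_{u\in U}\,(V(u)-\xi^Tu)+\delta\qquad\forall k,\tag{2}$$

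$$\phi(u^k)\ge\phi(u^j)+(s^j)^T(u^k-u^j)+\delta\qquad\forall j<k.\tag{3}$$

These are closed conditions on a compact set, so $N$ is measurable. The essential feature of the next bound is that it does not involve $U$, $V$ or $\delta$.

**Lemma 2** *There is an absolute constant $C_1$ such that, if $\xi\sim N(0,\sigma^2I_r)$, then*

$$\mathbb E\,N(\xi)\le C_1^r\Big(1+\frac{L}{\sigma\sqrt r}\Big)^{r/2}.$$

**Proof:**
Suppose first that $\xi$ is uniform in the ball $\|\xi\|\le\tau$. Define

$$W(w)=\max_{\|\zeta\|\le\tau}\Big\{\zeta^Tw+\min_{u\in U}(V(u)-\zeta^Tu)\Big\},\qquad H=W+\phi .$$

The function $W$ is convex and $\tau$-Lipschitz. It satisfies $W\le V$ on $U$, and $W(w)-\tau\|w\|$ is bounded below. Take a sequence satisfying (2) and (3). Choosing $\zeta=\xi$ in the definition of $W$ and using (2) shows that

$$\xi\in\partial_\delta W(u^k).\tag{4}$$

For a convex $F$ write $S_F(u,v)=F(u+v)+F(u-v)-2F(u)$. This is nonnegative, even and convex in $v$, and vanishes at $v=0$. Moreover $S_H=S_W+S_\phi$. By the growth of $W$, the set

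$$M^k=\{v:S_H(u^k,v)\le\delta\}$$

is a symmetric convex body. Three properties of these bodies are needed.

*(a) The sets $u^k+\frac16M^k$ are disjoint.* Suppose that $u^j+v=u^k+v'$ with $j<k$, $v\in\frac16M^j$ and $v'\in\frac16M^k$. Then $S_\phi(u^j,2v)$ and $S_\phi(u^k,2v')$ are at most $\delta/3$. Let $e\ge0$ be the difference between $\phi$ and its tangent plane at $u^j$ with slope $s^j$, and put $\psi(t)=e(u^k+tv')$. Since $e(u^j)=0$,

$$\psi(1)=e(u^j+v)\le\tfrac12e(u^j+2v)\le\delta/6 .$$

Convexity gives $\psi(-2)\ge3\psi(0)-2\psi(1)$. As $\psi(2)\ge0$, it follows that

$$\delta/3\ge\psi(2)+\psi(-2)-2\psi(0)\ge\psi(0)-2\psi(1).$$

Thus $e(u^k)=\psi(0)\le2\delta/3$, contrary to (3).

*(b) If $F$ is $W$ or $H$ and $v\in M^k$, then $\partial_\delta F(u^k)\subset\partial_{3\delta}F(u^k+v)$.* For $s\in\partial_\delta F(u^k)$,

$$F(u^k+v)\le2F(u^k)-F(u^k-v)+\delta\le F(u^k)+s^Tv+2\delta .$$

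Substituting this into the inequality that defines $\partial_\delta F(u^k)$ gives the inclusion.

*(c) The set $E=\partial_\delta H(u^k)$ satisfies $|\frac16M^k|\,|E|\ge(c_0\delta/48)^r\omega^2$.* Let $v$ lie on the boundary of $M^k$ and let $s$ be a subgradient of $H$ at $u^k$. Put

$$\theta(t)=H(u^k+tv)-H(u^k)-ts^Tv\ge0 .$$

Then $\theta(1)+\theta(-1)=\delta$. After a change of sign of $v$ it may be assumed that $\theta(1)\ge\delta/2$. Hence $\theta(t)\ge t\delta/2-\delta$ for all $t$, by convexity when $t\ge1$ and by nonnegativity otherwise.

By the Hahn–Banach theorem, the corresponding affine minorant of $H$ on the line extends to one on $\mathbb R^r$. Its gradient $s'$ lies in $E$ and satisfies $(s'-s)^Tv=\delta/2$. Comparing support functions gives $E-E\supset\frac\delta2(M^k)^\circ$. Property (c) now follows from the Rogers–Shephard and Bourgain–Milman inequalities.

Combining (4) with (a), (b) and (c) yields

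$$N(\xi)\,(c_0\delta/48)^r\omega^2\le\int_{\{w:\ \xi\in\partial_{3\delta}W(w)\}}|\partial_{3\delta}H(w)|\,dw .$$

The functions $W$ and $H$ do not depend on $\xi$. By the Cauchy–Schwarz inequality and Lemma 1, the mean of the right hand side is

$$\frac1{\omega\tau^r}\int|\partial_{3\delta}W(w)|\,|\partial_{3\delta}H(w)|\,dw\le\frac{(24\delta)^r\omega^3\,\tau^{r/2}(\tau+L)^{r/2}}{\omega\tau^r}.$$

In the uniform case, therefore, $\mathbb E N\le(1152/c_0)^r(1+L/\tau)^{r/2}$.

Finally, the first $r$ coordinates of a uniform point on the unit sphere in $\mathbb R^{r+2}$ are uniform in the unit ball. Hence $N(0,\sigma^2I_r)$ is a mixture of uniform distributions on balls of radius $\tau=\sigma\chi$, where $\chi$ is the length of a standard normal vector in $\mathbb R^{r+2}$. Now

$$\mathbb E\chi^{-r}=2^{-r/2}/\Gamma(r/2+1)\le(e/r)^{r/2}.$$

The inequalities of Jensen and Minkowski then give $\mathbb E(1+L/\tau)^{r/2}\le(1+\sqrt e\,L/(\sigma\sqrt r))^{r/2}$.
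□

Lemma 2 will be applied once for each scale $\delta$. The very small scales are handled together by an isolation lemma in the spirit of [4], [16] and [17], which is needed here in expectation. The integral in its proof is the Wills functional (see Vitale [21]). For the rest of the paper let

$$\Delta=\sigma d^2/(pD),\qquad\text{so that}\qquad\kappa=2\rho GD/\Delta .$$

**Lemma 3** *Let $v$ be a real function on a finite subset of $\mathbb R^p$ of diameter at most $D$, whose points are at least $d$ apart. Let $\xi\sim N(0,\sigma^2I_p)$. Then the expected number of points at which $v(y)+\xi^Ty$ is within $\Delta$ of its minimum is less than 3.*

**Proof:**
Let $S_y$ be the set of $\xi$ for which $y$ is such a point. If $\xi\in S_y$ and $\xi'\in S_{y'}$, then $(\xi-\xi')^T(y-y')\le2\Delta$. With $\lambda=\sqrt{2\pi}\,\Delta/d^2$ the translates $S_y-\lambda y$ are therefore disjoint, since a common point would give $\lambda\|y-y'\|^2\le2\Delta$.

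Let $\gamma$ be the density of $\xi$ and let $I$ be a cube of side $D$ containing all the points. Then

$$\sum_y\int_{S_y}\gamma\le\int_{\mathbb R^p}\max_{y\in I}\gamma(w+\lambda y)\,dw=\Big(1+\frac{\lambda D}{\sqrt{2\pi}\,\sigma}\Big)^p=\Big(1+\frac1p\Big)^p<3 .$$
□

## 3 The Algorithm

In this section outer approximation is applied to $\mathrm P_{ns}$, whose optimal value is denoted by $\Psi^*$. Let $\hat g_i^k$ be the maximum of the linearizations of $g_i$ collected before iteration $k$. The master program is

$$M^k\left\{\begin{array}{ll}\min\limits_z&c^Tz+h(\hat g^k(z))\\ \text{subject to}&z\in Z.\end{array}\right.$$

Its solution is denoted by $z^k=(x^k,y^k)$ and its value by $\eta^k$. Convexity and monotonicity give $\eta^k\le\Psi^*$. If $h$ is polyhedral then $M^k$ is an MILP with an extra variable for each $g_i$. Linearizations from different iterations are combined inside $h$, as happens when outer approximation is applied to formulation $\mathrm E_1$ of [10].

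**Algorithm A: Outer Approximation for $\mathrm P_{ns}$**

Initialization: linearize every $g_i$ about a point of $Z$, set $\mathrm{UBD}=\infty$ and $k=1$, and solve $M^1$.

**REPEAT**

1. Minimize $\Psi$ over the points of $Z$ with $y=y^k$, giving $\bar z^k$. **IF** $\Psi(\bar z^k)<\mathrm{UBD}$ **THEN** record $\bar z^k$ and set $\mathrm{UBD}=\Psi(\bar z^k)$.
2. Linearize every $g_i$ about $\bar z^k$.
3. Linearize every $g_i$ about $z^k$.
4. Set $k=k+1$ and solve $M^k$.

**UNTIL** ($\eta^k\ge\mathrm{UBD}$).

Step 3 adds the cuts of the extended cutting plane method [22], which Tamm and Kronqvist [20] use as a safeguard against cycling. It requires no further subproblem. In a pure integer problem it coincides with step 2.

Let $\ell^j$ be the linearization of $g$ about $\bar z^j$. The convex function $c^Tz+h(\ell^j(z))$ differs from $\Psi$ by $o(\|z-\bar z^j\|)$, so it too is minimized by $\bar z^j$ when $y=y^j$. Thus

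$$c^Tz+h(\ell^j(z))\ge\Psi(\bar z^j)\qquad\forall z=(x,y^j)\in Z.\tag{5}$$

As in [10], it follows that step 1 never receives the same assignment twice, and that the recorded point is optimal on termination.

The counting argument is stated separately because it is used again in Section 4. Let $\Psi(z)=c^Tz+\Psi_0(z)$, where $\Psi_0$ is any continuous function on $Z$ that does not depend on $c$, and let $\Psi^*$ be its minimum. Call a sequence $z^1,z^2,\ldots\in Z$ *$\rho$-admissible* if its assignments are distinct and, for each $k$, there are an index $i$ and a number $0\le e_k\le2GD$ such that

$$\Psi(z^k)\le\Psi^*+\rho e_k,\tag{6}$$

$$g_i(z^k)\ge g_i(z^j)+\nabla g_i(z^j)^T(z^k-z^j)+e_k\qquad\forall j<k.\tag{7}$$

**Lemma 4** *If* **A1**, **A2** *and* **A4** *hold, then the greatest length of a $\rho$-admissible sequence has expectation at most $B(\rho)$.*

**Proof:**
Terms with $\rho e_k\le\Delta$ belong to distinct assignments whose best value is within $\Delta$ of $\Psi^*$. Conditioning on the costs of $x$ and applying Lemma 3 shows that there are fewer than 3 such assignments on average.

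Every other term has $\delta/2<\rho e_k\le\delta$ for some $\delta=2^l\Delta$ with $1\le l\le\log_2(2+2\kappa)$. Fix $\delta$ and the index $i$, and consider the corresponding terms. Put $\xi=-A_i(c-\bar c)$ and $c'=c+A_i^T\xi$. Then $\xi\sim N(0,\sigma^2I_r)$, and $\xi$ is independent of $c'$. Condition on $c'$ and define

$$U=A_iZ,\qquad V(u)=\min\{c'^Tz+\Psi_0(z):z\in Z,\ A_iz=u\}.$$

Let $\phi$ be $2\rho$ times the supremum of the tangent planes to $\phi_i$ at points of $U$. This function is $2\rho G$-Lipschitz, and it agrees with $2\rho\phi_i$ on $U$.

The points $u^k=A_iz^k$ satisfy (2) by (6). They satisfy (3) by (7), with $s^j=2\rho\nabla\phi_i(u^j)$. Their number is therefore at most $N(\xi)$. Applying Lemma 2 and summing over $i$ and $\delta$ gives (1) with $C=\sqrt2\,C_1$.
□

Lemma 4 bounds all admissible sequences at once. The dependence of the earlier cuts on the perturbation therefore causes no difficulty, and the main result follows.

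**Theorem 1** *If* **A1** *to* **A4** *hold, then Algorithm A terminates at an optimal solution of $\mathrm P_{ns}$, and its expected number of iterations is at most $B(\rho)$.*

**Proof:**
Let $e_k=\max_i\,(g_i(z^k)-\hat g_i^k(z^k))$ and let $i$ attain the maximum. The initial linearization gives $e_k\le2GD$, and step 3 gives (7). By **A3**,

$$\Psi(z^k)\le\eta^k+\rho e_k\le\Psi^*+\rho e_k .$$

The assignments are distinct by (5). Hence the master solutions passed to step 1 form a $\rho$-admissible sequence, and Lemma 4 applies.
□

Curvature information can be accommodated in the manner of Kronqvist et al. [13]. From the second iteration on, let $z^k$ be *any* point of $Z$ at which the master objective is at most $\frac12(\eta^k+\mathrm{UBD})$, for instance one that minimizes a quadratic model. Put $\Gamma=\mathrm{UBD}-\eta^k$, so that $\Gamma\le2\rho GD$.

If $\Psi(z^k)>\mathrm{UBD}-\Gamma/4$, then $\rho e_k\ge\Gamma/4$ and $\Psi(z^k)\le\eta^k+\Gamma/2+\rho e_k\le\Psi^*+3\rho e_k$. These iterations form a $3\rho$-admissible sequence. Every other iteration multiplies $\Gamma$ by at most $3/4$. Once $\Gamma\le\Delta$, such an iteration can only occur at an assignment counted by Lemma 3. The expected number of iterations is thus at most $B(3\rho)+O(\log(2+\kappa))$.

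Two weaker results are available without step 3. The first uses only isolation and covering. For fixed $r$ it is still polynomial in the parameters, but the range of the variables is no longer inside a logarithm.

**Theorem 2** *If* **A1** *to* **A4** *hold and step 3 is omitted, then the expected number of iterations of Algorithm A is at most $3+(m+1)(1+\kappa)^r$.*

**Proof:**
Lemma 3 accounts for the iterations with $\Psi(\bar z^k)\le\Psi^*+\Delta$. At any other iteration, (5) gives $h(\ell^k(z^k))>h(\hat g^k(z^k))+\Delta$. By **A3** there is then an $i$ with $\ell_i^k(z^k)>\hat g_i^k(z^k)+\Delta/\rho$. For $j<k$ convexity gives $\ell_i^k(\bar z^j)\le\ell_i^j(\bar z^j)$, and so

$$\Delta/\rho<\ell_i^k(z^k)-\ell_i^j(z^k)\le D\,\|\nabla\phi_i(A_i\bar z^k)-\nabla\phi_i(A_i\bar z^j)\| .$$

A ball of radius $G$ contains at most $(1+2\rho GD/\Delta)^r$ gradients that are separated in this way. Summing over $i$ completes the proof.
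□

The second result allows arbitrary convex nonlinearities and is of interest when $p$ is small. It applies without change to Algorithm 2 of [10] and to Generalized Benders Decomposition [11].

**Theorem 3** *Let* **A1**, **A3** *and* **A4** *hold with $Z=X_0\times Y$ for a polytope $X_0$. Let the $g_i$ be any convex continuously differentiable functions with $\|\nabla_yg_i\|\le G$ on $Z$. Suppose that each master program is a relaxation which implies the Benders cuts of all earlier subproblems, and is solved to optimality. Then the expected number of iterations is at most*

$$4+C^p\Big(1+\frac{\rho G}{\sigma\sqrt p}\Big)^{p/2}\log_2(2+2\kappa).$$

**Proof:**
Write $c=(c_x,c_y)$, condition on $c_x$, and let $v(y)=\min_{x\in X_0}\,(c_x^Tx+h(g(x,y)))$. The Benders cut $\beta^j$ is an affine minorant of $v$ that is exact at $y^j$. Its slope is $\sum_i\lambda_i\nabla_yg_i(\bar z^j)$, where $\lambda$ is a subgradient of $h$. The slope therefore has norm at most $\rho G$. Since the master value is at most $\Psi^*$,

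$$v(y^k)+c_y^Ty^k-\Psi^*\le v(y^k)-\beta^j(y^k)\le2\rho GD\qquad\forall j<k.\tag{8}$$

The last inequality uses $v(y^k)=\beta^k(y^k)$ and $\beta^k(y^j)\le\beta^j(y^j)$.

Let $\phi$ be twice the supremum of all affine minorants of $v$ on $Y$ whose slopes have norm at most $\rho G$. This function does not depend on $c_y$, and $2\beta^j$ is tangent to it at $y^j$. Set the first iteration aside and group the others according to the left hand side of (8), as in Lemma 4. Those for which it is at most $\Delta$ are counted by Lemma 3. Those for which it lies in $(\delta/2,\delta]$ satisfy (2) and (3) with $U=Y$ and $V(y)=v(y)+\bar c_y^Ty$. They are counted by Lemma 2 with $r=p$.
□

## 4 Nonlinear constraints

For problem P, with $m\ge1$, the master program becomes

$$\left\{\begin{array}{ll}\min\limits_z&c^Tz+\hat g_0^k(z)\\ \text{subject to}&\hat g_i^k(z)\le b_i,\ \ i=1,\dots,m\\ &z\in Z.\end{array}\right.$$

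*Algorithm B* is Algorithm A with this master program and the following changes. Step 1 solves the NLP obtained by fixing $y=y^k$. If that NLP is infeasible, the $l_1$ or $l_\infty$ norm of the violations of the constraints $g_i\le b_i$ is minimized instead, and UBD is left unchanged. Step 2 may be restricted to the *strongly active* functions, meaning those with a nonzero multiplier in the subproblem. The objective counts as strongly active when the NLP is feasible. The algorithm also stops if the master program is infeasible. Apart from step 3 and the initialization, this is Algorithm 1 of [10].

Because $b$ is random, with probability one every feasible subproblem has a point at which the constraints $g_i\le b_i$ are strict. Lemma 1 and Theorem 2 of [10] then show that no assignment is repeated and that the algorithm terminates correctly.

The algorithm uses no penalty parameter, but its analysis uses the function

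$$\Psi(z)=c^Tz+g_0(z)+\rho\max_{1\le i\le m}(g_i(z)-b_i)^+.\tag{9}$$

Let $F^*$ be the optimal value of P or, if P is infeasible, the maximum of its objective on $Z$. Let $R$ be the length of the range of $\bar c^Tz+g_0(z)$ on $Z$, increased by $\sigma D\sqrt{n+p}$. The following lemma is a quantitative form of Clarke's observation [6] that almost every right hand side gives a calm problem.

**Lemma 5** *If* **A1**, **A2** *and* **A4** *hold, then $\min_Z\Psi\ge F^*$ with probability at least $1-R\sqrt m/(\rho\sigma)$.*

**Proof:**
Write $b=b'+t\mathbf 1$, where $t$ is the mean of the components of $b$. Then $t$ is independent of $(b',c)$, and its density is at most $\sqrt m/(\sqrt{2\pi}\sigma)$. Fix $b'$ and $c$, and regard $F^*$ as a function $F(t)$. This function is nonincreasing. Its total variation is at most the length $R_c$ of the range of the objective on $Z$, and $\mathbb ER_c\le R$.

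For a finite measure $\mu$ on the line, the Hardy–Littlewood inequality states that the points lying in some interval $I$ with $\mu(I)>\rho|I|$ form a set of length at most $2\mu(\mathbb R)/\rho$. Apply this to the Stieltjes measure of $-F$. Outside a set of length $2R_c/\rho$,

$$F(t+s)\ge F(t)-\rho s\qquad\forall s\ge0 .$$

The exceptional set has probability at most $R\sqrt m/(\rho\sigma)$. If $t$ is not exceptional and $z\in Z$ has greatest violation $s\ge0$, then $\Psi(z)\ge F(t+s)+\rho s\ge F(t)$.
□

**Theorem 4** *Let* **A1**, **A2** *and* **A4** *hold, let $0<\epsilon<1$, and put $\rho=2R\sqrt m/(\epsilon\sigma)$. With probability at least $1-\epsilon$, Algorithm B solves P or proves it infeasible within $2B(1+\rho)/\epsilon$ iterations.*

**Proof:**
With probability at least $1-\epsilon/2$, Lemma 5 gives $F^*\le\Psi^*$ for the function (9). Every feasible master program has $\eta^k\le F^*$, whether or not P is feasible. Define $e_k$ as in Theorem 1. Since $z^k$ satisfies the linearized constraints,

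$$\Psi(z^k)\le\eta^k+(1+\rho)e_k\le\Psi^*+(1+\rho)e_k .$$

The master solutions thus form a $(1+\rho)$-admissible sequence. By Lemma 4, applied conditionally on $b$, and by Markov's inequality, such a sequence of length greater than $2B(1+\rho)/\epsilon$ exists with probability at most $\epsilon/2$.
□

For fixed $r$ this bound is polynomial in $m$, $G$, $R$, $1/\sigma$, $1/\epsilon$ and the logarithms of $p$, $D$ and $1/d$. No bound on the multipliers of the subproblems has been assumed. Unlike Theorem 1, the result holds with high probability and is not a bound on the expectation.

## 5 Worst case examples

The first example has no continuous variables and one nonlinear term. For an integer $N$, consider

$$\left\{\begin{array}{ll}\min\limits_y&c^Ty+\phi(u)\\ \text{subject to}&y=(u,\|u\|^2),\quad u\in[-1,1]^r\cap N^{-1}\mathbb Z^r .\end{array}\right.\tag{10}$$

If $\phi(u)=\|u\|^2$ and $c=(0,\dots,0,-1)$, the objective is constant and each cut excludes only its own assignment. Without a perturbation, therefore, all $(2N+1)^r$ assignments must be used as linearization points.

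With a perturbation, $G=3\sqrt r$, $\sigma\le1$ and $N\ge\max(2,r/\sigma)$, Theorem 1 gives a bound of order $C_2^r\sigma^{-r/2}\log N$ for an absolute constant $C_2$. The next theorem shows that only the constant can be improved, even by a method that uses second or higher derivatives.

**Theorem 5** *Let $\sigma\le1/1296$ and $N\ge r/\sigma$. Consider an algorithm for (10) that is given $Y$ and $c$, and learns about $\phi$ by evaluating it and its derivatives at points of its choice. Suppose that it always returns an optimal solution when $\phi$ is convex and continuously differentiable with $\|\nabla\phi\|\le3\sqrt r$ on $[-1,1]^r$. If $\phi(u)=\|u\|^2$ and* **A4** *holds with $\bar c=(0,\dots,0,3\sigma-1)$, then the expected number of evaluation points is at least*

$$\tfrac16\,(108\sqrt\sigma)^{-r}\log_2N .$$

**Proof:**
With probability at least $(2/3)^{r+1}$, all components of $c-\bar c$ lie in $[-\sigma,\sigma]$. Up to a constant, the objective is then $a\|u-u_0\|^2$ with $2\sigma\le a\le4\sigma$ and $u_0\in[-\frac14,\frac14]^r$. The algorithm returns a grid point $u^*$ nearest to $u_0$.

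Let $t=4^{-l}$ with $l\ge1$, and put $\tau=9t\sqrt\sigma\le t/4$. Consider only those $l$ for which $\tau\ge\sqrt r/N$. There are at least $\frac14\log_2N$ of them, because $N\sqrt{\sigma/r}\ge\sqrt N$. Let $u_t=u_0+(2t,0,\dots,0)$, and let $u$ be a grid point within $t/2$ of $u_t$. Then $u$ is feasible, and its value exceeds the optimum by at most $25\sigma t^2$.

Some evaluation point must lie within $\tau$ of $u$. Otherwise the algorithm would behave identically on the function

$$\tilde\phi(w)=\|w\|^2-\tfrac13\tau^2\big((1-\|w-u\|^2/\tau^2)^+\big)^3 .$$

The subtracted term has Hessian at most $2I$ and gradient of norm at most $2\tau$, so $\tilde\phi$ is an allowed function. The change lowers the value at $u$ by $27\sigma t^2$. It leaves the value at $u^*$ unaltered, since the first coordinates of $u$ and $u^*$ differ by more than $t$. The answer $u^*$ would thus be wrong for $\tilde\phi$.

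Every point within $t/4$ of $u_t$ lies within $\tau/2$ of such a grid point $u$. The ball of radius $t/4$ about $u_t$ is therefore covered by balls of radius $2\tau$ about evaluation points, and these points lie within $3t/4$ of $u_t$. Comparing volumes shows that there are at least $(t/8\tau)^r=(72\sqrt\sigma)^{-r}$ of them. The balls of radius $3t/4$ about the points $u_t$ are disjoint for different $l$, and summing over $l$ gives the result.
□

Thus the quadratic master programs of [10] may help on particular problems, but they cannot improve the order of the smoothed bound over this class.

The remaining examples show that the choice of cuts does matter. Fletcher and Leyffer suspect that it is unwise to replace the linearizations from one iteration by a single Benders type cut. The example of [12] confirms this in the smoothed model. Let

$$\Psi(y)=c^Ty+\sum_{i=1}^p(y_i-\tfrac12)^2,\qquad y\in\{0,1\}^p,$$

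with $\bar c=0$ and $\sigma\le1/8$, so that Theorem 1 applies with $r=1$. The single cut from $y^j$ takes the value $\Psi(y)-\|y-y^j\|^2$ at $y$, and $\Psi(y)-\Psi^*\le\|c\|_1$. On termination, every $y$ must therefore be within Hamming distance $\|c\|_1$ of some $y^j$. Markov's inequality gives $\|c\|_1\le p/4$ with probability at least $1/2$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most $2^pe^{-p/8}$ points. In that event at least $e^{p/8}$ single cuts are needed.

A less obvious failure concerns the rule preferred in [10], which linearizes only the strongly active constraints of the subproblem. In the following example the early iterations read off the binary digits of the perturbed right hand side. The later iterations are then confined to assignments that are only just infeasible.

**Theorem 6** *For every integer $K\ge1$ there is an instance of P of size polynomial in $K$, with $5K+1$ zero-one variables, $r=1$, $G\le4$ and $D=O(K)$, which has the following property. Let* **A4** *hold with $\sigma\le K^{-4}$. Suppose that Algorithm B is run from a specified starting point without step 3, and with step 2 restricted to the strongly active functions. Then with probability $1-O(1/K)$ it takes at least $2^K-1$ iterations.*

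**Proof:**
Let $q=2K$. The zero-one variables are $s_1,\dots,s_q$, $\mu_1,\dots,\mu_{q+1}$ and $\alpha_1,\dots,\alpha_K$. They satisfy

$$\sum_{j=1}^{q+1}\mu_j=1,\qquad s_j\ge\mu_j\ \ (j\le q),\qquad s_i\le1-\mu_j\ \ (j<i\le q),\qquad\alpha_l\le\mu_{q+1}\ \ (l\le K).$$

An assignment has *mode $j$* if $\mu_j=1$. Write $s=\sum2^{-j}s_j$ and $\alpha=\sum2^{-l}\alpha_l$. The usual linear inequalities for the products $\alpha_l\alpha_{l'}$, in $O(K^2)$ continuous variables, define a variable $w$ that equals $\alpha^2$ on $Z$. There is one further continuous variable $t\in[0,3]$. The problem is

$$\left\{\begin{array}{ll}\min&t+\sum_j j\mu_j/(2q+2)\\ \text{subject to}&(s_j+\mu_j/2)^2-t\le b_j,\quad j=1,\dots,q\\ &\alpha^2-w-s\le b_{q+1}\end{array}\right.$$

with $\bar b=(0,\dots,0,-\frac12)$. The starting point has mode $q+1$ and $s=\alpha=0$.

Put $\nu=1/(8q+8)$ and $\beta=-b_{q+1}$. By Markov's inequality, with probability $1-O(1/K)$ the perturbation changes the objective by at most $\nu$ on $Z$ and changes each $b_j$ by at most $1/16$. With probability one, $\beta$ is not a dyadic rational. Assume that these events occur. An assignment is then feasible if and only if $s>\beta$. The linearization of the last constraint about $\alpha=\alpha'$ reads

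$$s\ge\beta-(\alpha-\alpha')^2\tag{11}$$

on $Z$. The initial cuts are (11) with $\alpha'=0$, together with a common lower bound $t\ge t_0$, where $0\le t_0\le1/16$.

Call digit $j$ *closed* once constraint $j$ has been linearized in mode $j$. The resulting cut is

$$t\ge3(s_j+\mu_j/2)-9/4-b_j .$$

Call an assignment *open* if $s_j=0$ for every closed $j$. An open assignment of mode $j$ that satisfies the cuts (11) has master value within $\nu$ of $t_0+j/(2q+2)$. This value is at most $9/16+\nu$, whereas an assignment that is not open has master value at least $11/16-\nu$. Since $\nu\le1/24$, the master program selects an open assignment of least mode whenever an open assignment satisfies (11).

Let $\beta_1,\beta_2,\dots$ be the binary digits of $\beta$. It is shown by induction that the first iterations close the digits $j\le q$ with $\beta_j=0$, in increasing order, and add no other cuts. Let $j$ be the next such digit. An open assignment of mode less than $j$ has $\alpha=0$ and has $s_i\le\beta_i$ for all $i$. It therefore has $s<\beta$ and violates (11). On the other hand, the assignment of mode $j$ with digits $\beta_1,\dots,\beta_{j-1},1$ is open and satisfies (11).

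The selected assignment thus has mode $j$, and (11) makes it feasible. Its subproblem has $t=9/4-b_j$, and constraint $j$ is the only active nonlinear constraint. Digit $j$ is closed, and UBD remains greater than 2.

After these iterations, every open assignment has

$$s\le\bar s=\sum_{j\le q}2^{-j}\beta_j<\beta$$

and is infeasible. In its feasibility problem the first $q$ constraints are strict at $t=3$, so they have zero multipliers. The iteration therefore adds just one cut of the form (11).

Now $\beta-\bar s<2^{-q}=(2^{-K})^2$. Hence the open assignment of mode $q+1$ with $s=\bar s$ and a given value of $\alpha$ satisfies (11) for every $\alpha'\ne\alpha$. Its master value is below UBD. The algorithm must therefore go on selecting open assignments until all $2^K-1$ nonzero values of $\alpha$ have been visited.
□

By Theorem 4, restoring step 3 makes the number of iterations on these instances polynomial in $K$ and $1/\sigma$ with high probability.

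Two questions are left open. The first is whether the dependence of (1) on $m$ is sharp. The second is whether step 3 is needed in $\mathrm P_{ns}$ to obtain a logarithmic dependence on the range when there are many nonlinear terms.

## References

[1] R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes", *ACM Transactions on Algorithms* **18** (2022).

[2] M. Baes, T. Oertel, C. Wagner and R. Weismantel, "Mirror-descent methods in mixed-integer convex optimization", arXiv:1209.0686 (2012).

[3] A. Basu, H. Jiang, P. Kerger and M. Molinaro, "Information complexity of mixed-integer convex optimization", arXiv:2308.11153 (2023).

[4] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* **35** (2006) 855–881.

[5] J. Bourgain and V.D. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$", *Inventiones Mathematicae* **88** (1987) 319–340.

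[6] F.H. Clarke, "A new approach to Lagrange multipliers", *Mathematics of Operations Research* **1** (1976) 165–174.

[7] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries", *Journal of Approximation Theory* **10** (1974) 227–236.

[8] M. Duran and I.E. Grossmann, "An outer-approximation algorithm for a class of mixed-integer nonlinear programs", *Mathematical Programming* **36** (1986) 307–339.

[9] G. Ewald, D.G. Larman and C.A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space", *Mathematika* **17** (1970) 1–20.

[10] R. Fletcher and S. Leyffer, "Solving mixed integer nonlinear programs by outer approximation", *Mathematical Programming* **66** (1994) 327–349.

[11] A.M. Geoffrion, "Generalized Benders decomposition", *Journal of Optimization Theory and Applications* **10** (1972) 237–260.

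[12] H. Hijazi, P. Bonami and A. Ouorou, "An outer-inner approximation for separable mixed-integer nonlinear programs", *INFORMS Journal on Computing* **26** (2014) 31–44.

[13] J. Kronqvist, D.E. Bernal and I.E. Grossmann, "Using regularization and second order information in outer approximation for convex MINLP", *Mathematical Programming* **180** (2020) 285–310.

[14] G. Lan, "Complexity of stochastic dual dynamic programming", arXiv:1912.07702 (2019).

[15] M. Lubin, E. Yamangil, R. Bent and J.P. Vielma, "Polyhedral approximation in mixed-integer convex optimization", *Mathematical Programming* **172** (2018) 139–168.

[16] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* **7** (1987) 105–113.

[17] H. Röglin and B. Vöcking, "Smoothed analysis of integer programming", *Mathematical Programming* **110** (2007) 21–56.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition (Cambridge University Press, Cambridge, 2014).

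[19] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM* **51** (2004) 385–463.

[20] E. Tamm and J. Kronqvist, "Separation, constraint qualifications, and cycling in outer approximation", arXiv:2606.26897 (2026).

[21] R.A. Vitale, "The Wills functional and Gaussian processes", *Annals of Probability* **24** (1996) 2172–2178.

[22] T. Westerlund and F. Pettersson, "An extended cutting plane method for solving convex MINLP problems", *Computers and Chemical Engineering* **19** (1995) S131–S136.
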